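# THE NUMBER OF INTEGRATORS NEEDED TO COMPUTE A GRADIENT WHILE THE PARAMETERS ARE MOVING

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the accuracy with which the gradient of an output error criterion can be computed while the parameters of a dynamic system are being adjusted. Bekey and McGhee (1) pointed out that the influence equations give the true gradient only when the parameters are held fixed. Continuous adjustment with gain $k$ yields an approximation, which becomes exact as $k\to0$. For a general system with $n$ states and $m$ parameters, their method uses $n(m+1)$ integrators. We ask how many are needed to reduce the error to order $k^r$.

The first part of the paper formulates this question and gives the answer, which depends on the smoothness of the parameter motion. Suppose that the first $q$ derivatives of the parameter vector are available and that the $j$-th is bounded by $k^j$. For a smooth, uniformly exponentially stable system, an error $O(k^r)$ can then be maintained for all time with

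$$N(r,q)=n\sum_{i=0}^{r}\binom{m-1+\lceil i/q\rceil}{m-1}\tag{1}$$

integrators. If the system is also analytic and satisfies a generic nondegeneracy condition at a rest state, every deterministic continuous circuit with fewer integrators has worst case error at least $ck^{r-1}$ for small $k$. The count is $n\binom{m+r}{r}$ when only the speed is bounded, and it falls to $n(mr+1)$ when $q\ge r$.

The second part constructs the circuit which attains Eq. (1).

The last part treats the closed adjustment loop and verifies the assumptions for two examples. One is a forced version of the pendulum studied by Bekey and McGhee, and the other has arbitrary $n$ and $m$. The theorems are proved in the Appendix.

## 2. CONTINUOUS COMPUTATION OF THE GRADIENT

The systems to be studied have the form

$$\dot Y=F(Y,x(t),p),\qquad Y(0)=0.\tag{2}$$

Here $F$ is infinitely differentiable, $Y$ is an $n$-vector, and $x$ is a scalar input with $|x|\le x_{\max}$. The $m$-vector $p$ lies in a compact box $P$ with nonempty interior. All signals are piecewise continuous and continuous from the right.

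Let $Y(t;p)$ be the solution obtained when $p$ is held constant from time zero. Denote its first component by $y(t;p)$, and put $u=\nabla_p y$. For a desired response with $|y_d|\le1$, the criterion $f=(y-y_d)^2$ has gradient

$$\nabla f(t;p)=2\,[y(t;p)-y_d(t)]\,u(t;p).\tag{3}$$

When the parameters move, the quantity wanted is $g(t)=\nabla f(t;p(t))$. It is well defined, but it refers to a run of the system which never took place.

The usual procedure is to integrate the influence equations of Meissinger (2) as though $p$ were constant. The online learning algorithm of Williams and Zipser (3) does the same. Two recent papers are the closest to this one. Farr, Reddi, D'Eramo and Peters (4) show that a first order Taylor correction reduces the resulting error from first to second order in the learning rate. Qureshi (5) determines the least continuous causal memory needed for local approximation of a given order when the parameters of a linear recurrent model are replaced. Taylor correction, and the question of its memory cost, are therefore not new. The contribution here is the exact count for nonlinear systems with continuously moving parameters, for every order and every smoothness, together with a circuit attaining it.

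### 2.1 Paths and Circuits

Fix integers $r,q\ge1$. A path $p:[0,T]\to P$ is called *admissible at rate $k$* if it has $q-1$ continuous derivatives and a piecewise continuous $q$-th derivative, with

$$|p^{(j)}(t)|\le k^j,\qquad j=1,\dots,q.\tag{4}$$

Ordinary gradient adjustment corresponds to $q=1$, since its velocity oscillates with the input. This oscillation produces the scalloped trajectories recorded by Bekey and McGhee. Larger values of $q$ arise when the gradient is passed through a slow filter, as in Section 4.1.

A *circuit with $N$ integrators* is a system

$$\dot z=\Psi(t,z,x,y_d,p,\dots,p^{(q)}),\qquad \hat g=\Gamma(t,z,x,y_d,p,\dots,p^{(q)}),\tag{5}$$

where $z$ is an $N$-vector and $\Psi$ is locally Lipschitz. The initial state may depend on the initial data of the path. The whole circuit may be designed anew for each $k$, and no bound is placed on its gains.

The *error* $\varepsilon(k)$ is the supremum of $|\hat g(t)-g(t)|$ over all $T$, all admissible paths, all signals $x$ and $y_d$, and all $t\le T$. It is taken to be infinite if a solution of Eq. (5) fails to exist.

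### 2.2 Assumptions on the System

The first assumption is in force throughout.

**Assumption A.** The solutions $Y(t;p)$ are bounded, and the transition matrix of $F_Y(Y(t;p),x(t),p)$ satisfies

$$\|\Phi_p(t,s)\|\le Ce^{-\kappa(t-s)},\qquad t\ge s\ge0,\tag{6}$$

with $\kappa>0$. Both bounds are uniform in the input and in $p\in P$.

The second assumption is used only for lower bounds. Fix an interior point $p_0$ of $P$, and let $\mathcal J$ be the space of $n$-vector Taylor polynomials of degree at most $r$ about $p_0$. For a constant input $c$, Eq. (2) induces a vector field $X_c$ on $\mathcal J$. Its value at $J$ is the Taylor polynomial of $F(J(p),c,p)$. Thus $X_c$ consists of the system equation and its influence equations up to order $r$.

**Assumption B$_r$.**

(i) $F$ is analytic, and $F(0,0,p)=0$ for all $p$.

(ii) The matrix $A_0=F_Y(0,0,p_0)$ has distinct eigenvalues, and no eigenvector has first component zero.

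(iii) The fields $X_c$ with $|c|\le x_{\max}$, together with their iterated Lie brackets, span $\mathcal J$ at the origin.

Condition (iii) says that the input can excite the influence coefficients independently.

### 2.3 The Integrator Count

Theorem 1 of the Appendix shows that $N(r,q)$ integrators suffice for $\varepsilon(k)=O(k^r)$. Theorem 2 shows that, under Assumption B$_r$, any smaller number gives $\varepsilon(k)\ge ck^{r-1}$. It follows that if B$_{r+1}$ holds and

$$N(r,q)\le N<N(r+1,q),$$

then the least error attainable with $N$ integrators is of exact order $k^r$.

For example, take $q=1$ and assume B$_2$. The error of the classical method cannot be made $o(k)$ by any redesign until the number of integrators rises from $n(m+1)$ to $n(m+1)(m+2)/2$. If B$_r$ holds for every $r$, no finite circuit computes the exact gradient at any positive rate.

Table 1. Integrators Required for Error $O(k^r)$

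| $n$ | $m$ | $q$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|---|---|
| 2 | 2 | 1 | 6 | 12 | 20 | 30 |
| 2 | 2 | 2 | 6 | 10 | 16 | 22 |
| 2 | 2 | 4 | 6 | 10 | 14 | 18 |
| 4 | 10 | 1 | 44 | 264 | 1144 | 4004 |
| 4 | 10 | 2 | 44 | 84 | 304 | 524 |
| 4 | 10 | 4 | 44 | 84 | 124 | 164 |

## 3. CONSTRUCTION OF THE CIRCUIT

### 3.1 Influence Coefficients Along the Predicted Path

A smooth path can be extrapolated, so the circuit need only prepare for parameter values near the extrapolated curve. Extrapolation of parameters has been used against stale gradients in pipelined training, for example by Kosson et al. (6). The propagation of directional derivatives is a standard technique, described by Griewank and Walther (7).

Put $\pi_j=k^{-j}p^{(j)}$, so that $\pi_0=p$ and $|\pi_j|\le1$ for $1\le j\le q$. Define the predicted curve

$$\gamma(t,\sigma)=\sum_{j=0}^{q-1}\pi_j(t)\frac{\sigma^j}{j!},\qquad\text{for which}\qquad \partial_t\gamma=k\,\partial_\sigma\gamma+k\,\pi_q\frac{\sigma^{q-1}}{(q-1)!}.\tag{7}$$

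Let $D^aY$ be the symmetric tensor of $a$-th partial derivatives with respect to $p$, and set

$$W_{a,j}(t)=\partial_\sigma^{\,j}\,\big[D^aY(t;\gamma(t,\sigma))\big]_{\sigma=0}.\tag{8}$$

This tensor has $n\binom{m-1+a}{m-1}$ distinct entries. The quantities $y$ and $u$ in Eq. (3) are entries of $W_{0,0}$ and $W_{1,0}$. Write $W[v]$ for the contraction of a tensor with a vector $v$. The chain rule gives, for $j\ge1$,

$$W_{a,j}=\sum_{i=0}^{j-1}\binom{j-1}{i}W_{a+1,i}\big[\partial_\sigma^{\,j-i}\gamma(t,0)\big].\tag{9}$$

Assign weight zero to $W_{0,0}$. For $a\ge1$, assign to $W_{a,j}$ the weight

$$w(a,j)=q(a-1)+j+1.$$

The tensors $W_{0,j}$ with $j\ge1$ will always be eliminated by Eq. (9), which expresses them through tensors of weight at most $j$.

Differentiating Eq. (8) in time and using Eq. (7), we obtain

$$\dot W_{0,0}=F(W_{0,0},x,p)+kW_{1,0}[\pi_1],\tag{10}$$

and, for $a\ge1$,

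$$\dot W_{a,j}=F_Y(W_{0,0},x,p)\,W_{a,j}+G_{a,j}+kW_{a,j+1}+k\binom{j}{q-1}W_{a+1,\,j-q+1}[\pi_q].\tag{11}$$

The last term is absent if $j<q-1$.

The first two terms of Eq. (11) come from applying the derivatives in Eq. (8) to $F(Y(t;p),x,p)$. Thus $G_{a,j}$ is a smooth function of $x$, the $\pi_i$, and the $W_{b,i}$ with $b\le a$, $i\le j$ and $(b,i)\ne(a,j)$. After the elimination just described, it involves only weights below $w(a,j)$. Each of the two terms multiplied by $k$ has weight $w(a,j)+1$.

Let $Z$ list the entries of all tensors of weight at most $r$. Eqs. (10) and (11) then take the form

$$\dot Z=H(Z)+R,\tag{12}$$

where $R$ consists of the terms of weight $r+1$. These occur only in the equations of weight $r$, and each carries a factor $k$. The dependence of $H$ on $k$, $x$ and the $\pi_i$ is suppressed.

### 3.2 Removal of Redundant Integrators

Call $W_{a,j}$ *redundant* if $a,j\ge1$ and $qa+j\le r$. Every tensor on the right of Eq. (9) then belongs to $Z$. Let $z^*$ list the entries of $Z$ which are not redundant. Applying Eq. (9) in order of decreasing $a$ gives

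$$Z=Ez^*.\tag{13}$$

The matrix $E$ is polynomial in $\pi_1,\dots,\pi_{q-1}$. It contains an identity block, so it has full column rank even when the parameter velocity vanishes.

If $qa\le r$, the tensors of order $a\ge1$ which remain are those with $j=0$ or $r-qa<j\le r-qa+q-1$. There are $q$ of them. If $q(a-1)<r<qa$, all $r-q(a-1)$ tensors of order $a$ remain. In either case there is one for each $i\le r$ with $\lceil i/q\rceil=a$. Including $W_{0,0}$, we find that $z^*$ has exactly $N(r,q)$ entries.

Eq. (9) may express a quantity of low weight, which must be known accurately, through quantities of higher weight, which are known less accurately. For this reason we do not discard the redundant differential equations. Instead we satisfy all the equations in a weighted least squares sense. This is the Dirac–Frenkel principle, as described by Lubich (8).

Let $h=k/\rho$, where $\rho$ is a small constant to be chosen. Let $\Lambda$ be the diagonal matrix which multiplies entries of weight $w$ by $h^w$. With a prime denoting transposition, the circuit is

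$$\dot z=(E'\Lambda^2E)^{-1}E'\Lambda^2\big[H(Ez)-\dot Ez\big],\qquad z(0)=0.\tag{14}$$

The matrix $\dot E$ is a polynomial in $k,\pi_1,\dots,\pi_q$, so it requires no further integrators. The output $\hat g$ is formed by Eq. (3) from the entries of $z$ which represent $y$ and $u$.

### 3.3 The Second Order Circuit

For $q=1$, Eq. (14) is the ordinary Taylor hierarchy. For $r=2$ and $q\ge2$, write $U$ and $V$ for the computed values of $W_{1,0}$ and $kW_{1,1}$. The circuit becomes

$$\begin{aligned}\dot{\hat Y}&=F+U\dot p,\\ \dot U&=F_YU+F_p+V,\\ \dot V&=F_YV+(\mathcal DF_Y)U+\mathcal DF_p,\end{aligned}\tag{15}$$

where $\mathcal D=(U\dot p)\cdot\partial_Y+\dot p\cdot\partial_p$ and all functions are evaluated at $(\hat Y,x,p)$. A single additional $n\times m$ matrix takes the place of the full tensor of second derivatives.

## 4. CLOSED LOOP OPERATION AND EXAMPLES

### 4.1 The Adjustment Loop

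So far the path has been supplied from outside. In practice it is generated by the gradient, and one might hope that this would reduce the count. Consider the ideal loop

$$p^{(q)}+\beta_1k\,p^{(q-1)}+\dots+\beta_{q-1}k^{q-1}\dot p=-k^q\,\nabla f(t;p(t)),\tag{16}$$

where the $\beta_i$ are fixed real numbers. For $q=1$ this is the steepest descent law $\dot p=-k\nabla f$. For $q=2$ and $\beta_1>0$ it is descent with momentum.

The state of the loop is $\pi=(\pi_0,\dots,\pi_{q-1})$. Let $p(0)$ range over a closed ball about $p_0$ in the interior of $P$, and let $|\pi_j(0)|\le1$ for $1\le j<q$. Assumption A implies that $\nabla f$ is bounded. We may therefore fix $\tau_0>0$ so that the path stays in the interior of $P$ for $kt\le\tau_0$, even if $\nabla f$ is perturbed by a signal of magnitude one.

A *simulator* of the loop is a circuit whose only inputs are $x$ and $y_d$, and whose initial state is a continuous function of $\pi(0)$. Its outputs $\hat p$ and $\hat g$ estimate the path and the gradient of the ideal loop. Its error is the worst case value of $|\hat p-p|+|\hat g-g|$ for $kt\le\tau_0$.

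Theorem 3 shows that, under Assumptions A and B$_r$, error $O(k^r)$ requires exactly $N(r,q)+qm$ integrators. The additional $qm$ are those of Eq. (16) itself, so closing the loop saves none.

### 4.2 The Forced Pendulum

Let

$$c_2\ddot y+c_1\dot y+\sin y=x,\qquad p=(c_1,c_2),\tag{17}$$

with $P$ in the open positive quadrant. The linearization at rest is exponentially stable, uniformly on $P$. If $x_{\max}$ is small, a quadratic Lyapunov function confines the solution to a region in which $\cos y$ is close to one. The same function then gives Eq. (6), so Assumption A holds. Conditions (i) and (ii) hold at any interior point with $c_1^2\ne4c_2$.

To verify (iii) we use brackets to generate polynomials in the parameters, as in the ensemble control method of Li and Khaneja (9). Forming Taylor polynomials commutes with forming brackets, so the brackets may be computed with $p$ treated as a constant.

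Put $v=\dot y$, $\lambda=c_1/c_2$ and $\mu=1/c_2$. The Lie algebra contains

$$X_0=v\,\partial_y-(\lambda v+\mu\sin y)\,\partial_v\qquad\text{and}\qquad \mu\,\partial_v.$$

It therefore also contains

$$\begin{aligned}K_1&=[\mu\partial_v,X_0]=\mu\,\partial_y-\lambda\mu\,\partial_v,\\ K_2&=[K_1,X_0]=-\lambda\mu\,\partial_y+(\lambda^2\mu-\mu^2\cos y)\,\partial_v,\\ [K_1,K_2]&=\mu^3\sin y\,\partial_v.\end{aligned}$$

Bracketing a field $\varphi(y)\partial_v$ with $K_1$ or $K_2$ differentiates $\varphi$ and multiplies it by $\mu$ or $-\lambda\mu$, respectively. We thus obtain $\psi\cos y\,\partial_v$ for every $\psi=\lambda^j\mu^{d+3}$ with $d$ odd and $0\le j\le d$. At rest this field has the value $(0,\psi)$, and its bracket with $X_0$ has first component $\psi$.

Fix an odd $d_0\ge r$. The available functions $\psi$ include $\mu^{d_0+3}\lambda^j(\mu^2)^l$ for all $j+l\le r$. Since $(\lambda,\mu^2)$ is a coordinate system near $p_0$ and $\mu\ne0$, their Taylor polynomials span all scalar polynomials of degree at most $r$. This proves (iii) for every $r$.

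The first three rows of Table 1 are therefore exact for the pendulum with small $x_{\max}$.

### 4.3 Systems of Arbitrary Order

For any $n$ and $m$, consider

$$\Big(\frac d{dt}+1\Big)\cdots\Big(\frac d{dt}+n\Big)y=x\exp\Big(\sum_{i=1}^mp_i\,e^{x^i}\Big)\tag{18}$$

with state $(y,\dot y,\dots,y^{(n-1)})$. Assumption A and conditions (i) and (ii) are immediate.

Apart from a common factor and nonzero constants, the Taylor coefficients of the right side in $p-p_0$ are the functions $\exp(\sum_i\alpha_ix^i)$, one for each multi-index $\alpha$. These are analytic and have different rates of growth as $x\to\infty$, so they are linearly independent on every interval. The constant fields $X_c-X_0$ consequently span all Taylor polynomials in the last state variable. Brackets with the linear field $X_0$ supply the other state variables. Hence B$_r$ holds for every $r$.

The example also shows that B$_r$ is generic among systems satisfying (i). The value at the origin of a bracket of $X_{c_1},\dots,X_{c_l}$ is analytic in $c_1,\dots,c_l$, so its values and its Taylor coefficients at zero have the same span. These coefficients are polynomials in the Taylor coefficients of $F$ at $(0,0,p_0)$. Select a set of them which forms a basis of $\mathcal J$ for Eq. (18). Multiply its determinant by the discriminant and the observability determinant of $A_0$. The result is a nonzero polynomial in finitely many coefficients of $F$, and (ii) and (iii) hold wherever it does not vanish.

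## 5. CONCLUSIONS

For stable, nondegenerate systems, the $i$-th order of accuracy in a continuously computed gradient costs exactly one set of influence coefficients of order $\lceil i/q\rceil$. The approximate gradient method can thus be improved to any order. With unfiltered adjustment the full Taylor hierarchy is needed. With sufficiently smooth adjustment, each additional order costs only another $nm$ integrators.

These results concern worst case signals and the limit $k\to0$ with $r$ fixed. They count integrators, and not multipliers or function generators. No lower bound is asserted when Assumption B$_r$ fails, as it can for linear models, or for a simulator which is asked for the parameter path alone.

## APPENDIX

### Sufficient and Necessary Numbers of Integrators

Constants denoted by $c$, $C$ and $O(\cdot)$ are independent of $k$, the signals, the path and $T$. In the lower bounds they are also independent of the circuit.

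**Theorem 1:**

Under Assumption A there is a $\rho>0$ such that the circuit of Eq. (14), which has $N(r,q)$ integrators, satisfies $\varepsilon(k)\le Ck^r$ for all sufficiently small $k$.

**Proof:**

For $a\ge1$, the tensor $D^aY(t;p)$ satisfies a linear equation with transition matrix $\Phi_p$, zero initial value, and forcing determined by lower derivatives. By Eq. (6) and induction, each of these tensors is uniformly bounded. Hence $Z$ is bounded and $R=O(k)$.

Let $A(t)=F_Y(Y(t;p(t)),x(t),p(t))$, and let $\Phi$ be its transition matrix. Choose $T_0$ so that the right side of Eq. (6) is at most $1/4$ when $t-s=T_0$. On $[s,s+T_0]$, the matrix $A(t)$ differs by $O(k)$ from the one belonging to the constant parameter $p(s)$. Thus $\|\Phi(s+T_0,s)\|\le1/2$ for small $k$, and $\Phi$ decays exponentially at a uniform rate. The matrix

$$M(t)=\Phi(T,t)'\Phi(T,t)+\int_t^T\Phi(s,t)'\Phi(s,t)\,ds$$

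therefore satisfies

$$\dot M+A'M+MA=-I,\qquad cI\le M\le CI.\tag{19}$$

The lower bound on $M$ follows from the boundedness of $A$.

Regard $Z$ as a list of $n$-vectors, and let $A$ and $M$ act on each member of the list. Put $\hat Z=Ez$ and $e=\Lambda(\hat Z-Z)$. By Eq. (13), $e$ lies in the range of $\Lambda E$. Both $\Lambda$ and $E$ only form scalar combinations of the $n$-vectors in a list, so $Me$ lies in this range as well.

Eq. (14) says that $\Lambda[\,d\hat Z/dt-H(\hat Z)]$ is orthogonal to this range. Together with Eq. (12), this gives

$$\frac d{dt}(e'Me)=e'\dot Me+2e'M\Lambda\big[H(\hat Z)-H(Z)-R\big].\tag{20}$$

Suppose that $h\le1$ and $|\hat Z-Z|\le\rho\le1$. We examine the contributions to $\Lambda[H(\hat Z)-H(Z)]$ in an equation of weight $w$.

* The error in the variable being integrated contributes the corresponding entry of $Ae$. For $w=0$ there is also a remainder $O(\rho|e|)$.
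* An error of weight $w_1<w$ contributes $O(h^{w-w_1}|e|)$, which is $O(h|e|)$.
* An error of weight $w+1$ enters with a factor $k$, and contributes $O(kh^{-1}|e|)=O(\rho|e|)$.

Also $|\Lambda R|\le Ckh^r$. Eqs. (19) and (20) now yield

$$\frac d{dt}(e'Me)\le-\big[1-C(\rho+h)\big]|e|^2+Ckh^r|e|,$$

with $C$ independent of $\rho$. Choose first $\rho$ and then $k$ so small that the bracket is at least $1/2$. Since $e(0)=0$, it follows that $|e|\le Ckh^r$.

The error in an entry of weight $w$ is therefore at most $Ckh^{r-w}$. For small $k$ this keeps $|\hat Z-Z|$ strictly below $\rho$, so the solution exists and the estimate holds on all of $[0,T]$. Taking $w=0$ and $w=1$ and using Eq. (3), we obtain $\hat g-g=O(k^r)$. ∎

### Records Which a Small Circuit Must Confuse

The lower bounds use the Borsuk–Ulam theorem: a continuous map from a sphere about the origin of $\mathbb R^d$ into a Euclidean space of dimension less than $d$ takes the same value at some pair of opposite points. Its use against continuous encodings follows DeVore, Howard and Micchelli (10).

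We also use the accessibility theorem of Krener (11), in the following form. Suppose that a family of smooth vector fields and their brackets span $\mathbb R^d$ at every point of an open set $\mathcal O$. Then from any point of $\mathcal O$ one can follow $d$ of the fields in turn, for positive durations and without leaving $\mathcal O$, so that the end point has nonsingular Jacobian with respect to the durations.

Write $p-p_0=(s,\theta)$, where $s$ is a scalar and $\theta$ has $m-1$ components. Give the monomial $s^j\theta^\alpha$ the weight $j$ if $\alpha=0$, and the weight $j+q(|\alpha|-1)+1$ otherwise. The degree of a monomial never exceeds its weight.

There is exactly one monomial of weight $i$ for each $\alpha$ with $|\alpha|\le\lceil i/q\rceil$. An $n$-vector function of $p$ therefore has exactly $N(r,q)$ Taylor coefficients of weight at most $r$.

**Lemma 1:**

Under Assumption B$_r$ there are times $0<t_0<t_1<t_2$ and inputs $x_\xi$, defined for $\xi$ near zero in $\mathbb R^{N(r,q)}$, with the following properties. They depend continuously on $\xi$ in the integral norm, and they all agree after $t_0$. Furthermore:

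(a) The state $Y_\xi(t_0;p)$ is smooth in $(\xi,p)$. Its coefficients of weight at most $r$ differ from those of $Y_0(t_0;p)$ by $\xi$.

(b) For $\xi=0$ and $p=p_0$, we have $|y|\le1/4$ on $[0,t_2]$. The values of $u$ on $[t_0,t_1]$ span $\mathbb R^m$, and $u\ne0$ on $[t_1,t_2]$.

(c) Let $b(t)$ be the first row of $\Phi_{p_0}(t,t_0)$ for $\xi=0$. There is a $c_0>0$ such that every $n$-vector polynomial $\varphi$ of degree less than $r$ satisfies

$$\max_{[t_1,t_2]}|b(t)\varphi(t)|\ge c_0\max_{[t_1,t_2]}|\varphi(t)|.\tag{21}$$

**Proof:**

By (ii), the entries of the first row of $e^{A_0t}$ span, over the complex numbers, the same space as $n$ distinct exponentials. Their products with $1,t,\dots,t^{r-1}$ are therefore linearly independent on $[0,1]$. By continuity of the Gram determinant, the same holds for the first row of the transition matrix along any unforced solution which starts sufficiently near rest. By analyticity it then holds on every subinterval. Choose a neighborhood $\mathcal O$ of the origin of $\mathcal J$ so small that this conclusion, the spanning condition in (iii), and the bound $|y|\le1/4$ all hold in it.

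Apply Krener's theorem at the origin of $\mathcal J$. By (i), the resulting inputs may be preceded by an interval of zero input, whose length is adjusted so that they all end at a fixed time $t_0$. The inverse function theorem allows us to prescribe small changes in the end point, and this gives (a).

Starting from the end point for $\xi=0$, apply Krener's theorem $m$ more times. Each time the possible end points fill an open set, so we may choose one at which $u$ lies outside the span of the values previously chosen. Let $t_1$ be the final time, and put $x=0$ thereafter. Use this continuation for every $\xi$. Taking $t_2$ close to $t_1$ gives (b).

Finally, $\Phi_{p_0}(t,t_0)=\Phi_{p_0}(t,t_1)\Phi_{p_0}(t_1,t_0)$, and the last factor is invertible. By the first paragraph, $b\varphi$ vanishes on $[t_1,t_2]$ only if $\varphi=0$. Eq. (21) follows because norms on a finite dimensional space are equivalent. ∎

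**Lemma 2:**

In the setting of Lemma 1, fix a sufficiently small $\delta>0$ and then any $\nu>0$. Suppose that for each $t\in[t_1,t_2]$ and each $\omega\in\mathbb R^{m-1}$ with $|\omega|\le\nu$ we are given a point

$$p_{t,\omega}=p_0+\big(k\nu t+O(k^2),\ k^q\omega+O(k^{q+1})\big),\tag{22}$$

with uniform remainders. Let $\delta/2\le|\xi|\le\delta$ and let $k$ be sufficiently small. Then for some $t$, some $\omega$, and some value $y_d(t)\in\{0,1\}$,

$$|\nabla f_\xi(t;p_{t,\omega})-\nabla f_{-\xi}(t;p_{t,\omega})|\ge ck^{r-1}.\tag{23}$$

**Proof:**

Put $\Delta(p)=Y_\xi(t_0;p)-Y_{-\xi}(t_0;p)$. Multiply each Taylor coefficient of $\Delta$ of weight $i$, where $1\le i\le r$, by $k^{i-1}$. Let $Q_1$ be the largest magnitude so obtained, and put $Q=|\Delta(p_0)|+Q_1$. By Lemma 1(a),

$$Q\ge ck^{r-1}.\tag{24}$$

At $(s,\theta)=(k\nu t,k^q\omega)$, a monomial of weight $i\ge1$ is $O(k^i)$, and each of its first partial derivatives is $O(k^{i-1})$. One of those derivatives is exactly $k^{i-1}$ times a fixed nonzero monomial in $(t,\omega)$. This is the derivative with respect to $s$ if $\alpha=0$, and otherwise the derivative with respect to a component of $\theta$ which occurs in the monomial.

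Let $\Pi(t,\omega)$ be the Jacobian matrix, at this point, of the part of $\Delta$ of weight at most $r$. It is a polynomial in $(t,\omega)$ of degree less than $r$. Distinct monomials cannot cancel within any one partial derivative. The largest coefficient of $\Pi$, and hence $\sup|\Pi|$, therefore lies between $cQ_1$ and $CQ_1$.

The remainders in Eq. (22) shift the arguments of $\Pi$ by $O(k)$. The terms of weight above $r$ and the Taylor remainder contribute $O(k^r)$ to the Jacobian. Thus

$$\Delta(p_{t,\omega})=\Delta(p_0)+O(kQ+k^r),\qquad D\Delta(p_{t,\omega})=\Pi(t,\omega)+O(kQ+k^r).\tag{25}$$

The two inputs agree after $t_0$, so the output at time $t$ is the same smooth function of $p$ and the state at $t_0$ in both cases. Integrating its derivative along the segment between the two states gives

$$y_\xi(t;p)-y_{-\xi}(t;p)=B(t;p)\Delta(p).\tag{26}$$

The row $B$ has bounded derivatives in $p$, and $B(t;p_{t,\omega})=b(t)+O(\delta)+O(k)$, where the term $O(\delta)$ does not depend on $\nu$. For small $\delta$ and $k$, Eq. (21) consequently holds for each $\omega$ with $B(t;p_{t,\omega})$ in place of $b(t)$, with $c_0/2$ in place of $c_0$, and with a supremum on the left.

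Let $S$ be the supremum of $|y_\xi-y_{-\xi}|+|u_\xi-u_{-\xi}|$ over the points $(t;p_{t,\omega})$. Apply the modified Eq. (21) to the constant vector $\Delta(p_0)$. Eqs. (25) and (26) give

$$|\Delta(p_0)|\le C(S+kQ+k^r).$$

Next differentiate Eq. (26) with respect to $p$. The result is

$$(u_\xi-u_{-\xi})'=B\,\Pi+O\big(|\Delta(p_0)|+kQ+k^r\big).$$

Applying the modified Eq. (21) to each column of $\Pi$, for each $\omega$, we find that $Q_1\le C(S+kQ+k^r)$. Hence $Q\le C(S+k^r)$ for small $k$, and Eq. (24) gives $S\ge ck^{r-1}$.

By Eq. (3),

$$\nabla f_\xi-\nabla f_{-\xi}=2(y_\xi-y_{-\xi})\,u_\xi+2(y_{-\xi}-y_d)(u_\xi-u_{-\xi}).$$

Let $S_1$ bound the magnitude of this expression at all the points considered, for both $y_d=0$ and $y_d=1$. Subtracting the two cases gives $|u_\xi-u_{-\xi}|\le S_1$. By Lemma 1(b), $u_\xi$ is bounded away from zero for small $\delta$ and $k$, so also $|y_\xi-y_{-\xi}|\le CS_1$. Thus $S\le CS_1$, which proves Eq. (23). ∎

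**Theorem 2:**

Under Assumptions A and B$_r$ there are $c,k_0>0$ such that, for $0<k<k_0$, every circuit of the form of Eq. (5) with fewer than $N(r,q)$ integrators has $\varepsilon(k)\ge ck^{r-1}$.

**Proof:**

Let $\chi(t)$ be a smooth function equal to zero for $t\le t_0$ and to one for $t\ge t_1$. If $\nu$ is a sufficiently small constant and $k$ is small, the paths

$$p(t)=p_0+\big(k\nu t,\ k^q\chi(t)\,\omega\big),\qquad|\omega|\le\nu,$$

are admissible on $[0,t_2]$. They all coincide up to time $t_0$.

Put $y_d=0$ before $t_0$. We may assume that the error is finite, and then the circuit state $z(t_0)$ produced by $x_\xi$ is a continuous function of $\xi$. By the Borsuk–Ulam theorem, it is the same for some pair $\pm\xi$ with $|\xi|=\delta$.

Lemma 2 supplies $t$, $\omega$, and a value of $y_d$. Use the corresponding path, and hold $y_d$ at this value after $t_0$. The circuit then gives the same output at time $t$ for $x_\xi$ and $x_{-\xi}$, while the true gradients differ as in Eq. (23). One of the two errors is at least half that difference. ∎

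**Theorem 3:**

Under Assumption A, the loop of Section 4.1 has a simulator with $N(r,q)+qm$ integrators and error $O(k^r)$. If Assumption B$_r$ also holds, every simulator with fewer integrators has error at least $ck^{r-1}$ for all sufficiently small $k$.

**Proof:**

For the first assertion, integrate Eq. (16) with $\hat g$ from Eq. (14) in place of $\nabla f$. As long as the gradient error is at most one, the resulting path is admissible at rate $Kk$ for a constant $K\ge1$. Use the circuit designed for that rate. Theorem 1 then bounds the errors in $y$ and $u$ by $O(k^r)$. These errors are continuous in time, so the gradient error never reaches one.

When Eq. (16) is written as a first order system for $\pi$, its right side has Lipschitz constant $O(k)$, and it has been perturbed by $O(k^{r+1})$. Gronwall's inequality gives an error $O(k^r)$ in $\pi$ for $kt\le\tau_0$. The same bound follows for $g$.

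For the second assertion, let $\varepsilon$ be the error of a smaller simulator. Let $p^\circ$ solve Eq. (16) with right side zero and $p^\circ(0)=p_0$. If $q\ge2$, give it initial velocity $(k\nu,0)$ and zero higher initial derivatives. Then $p^\circ=p_0+(k\nu t+O(k^2),0)$ on $[0,t_2]$. If $q=1$, then $p^\circ=p_0$. Denote the corresponding loop state by $\pi^\circ$.

With the input $x_\xi$, take $y_d(t)=y_\xi(t;p^\circ(t))$ for $t<t_0$. The gradient then vanishes along $p^\circ$, so the loop started at $\pi^\circ(0)$ follows $p^\circ$ until $t_0$.

We first show that later values of $y_d$ can steer this loop to points of the form of Eq. (22). For $t\in[t_1,t_2]$, put

$$L=\int_{t_0}^{t_1}\frac{(t-\tau)^{q-1}}{(q-1)!}\,u_\xi(\tau;p_0)\,u_\xi(\tau;p_0)'\,d\tau.$$

By Lemma 1(b), $L$ is uniformly positive definite for $|\xi|\le\delta$ when $\delta$ is small. Given a small vector $d$, choose

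$$y_d(\tau)=\begin{cases}y_\xi(\tau;p_0)+\tfrac12u_\xi(\tau;p_0)'L^{-1}d,&t_0\le\tau<t_1,\\[2pt] y_\xi(\tau;p_0),&t_1\le\tau<t.\end{cases}$$

On $[0,t_2]$ we have $p-p_0=O(k)$, and the impulse response of the left side of Eq. (16) is $t^{q-1}/(q-1)!+O(k)$. The loop therefore reaches the point

$$p^\circ(t)+k^qd+O(k^{q+1})$$

at time $t$. Take $d=(0,\omega)$ if $q\ge2$, and $d=(\nu t,\omega)$ if $q=1$. The points reached then satisfy Eq. (22), and we denote them by $p_{t,\omega}$. For small $\nu$, all the signals used obey $|y_d|\le1$. At the instant $t$ we may switch $y_d$ to zero or one without changing $p(t)$.

Now let $\eta>0$ be a small constant, and consider the set

$$|\xi|^2/\delta^2+|\zeta|^2=1,\qquad\zeta\in\mathbb R^{qm},$$

which is a sphere after rescaling $\xi$. To each of its points assign the signals $x_\xi$ and $y_d$ just described for $t<t_0$, and the initial loop state $\pi^\circ(0)+\eta k^{r-1}\zeta$. By the Borsuk–Ulam theorem, some pair $\pm(\xi,\zeta)$ produces the same simulator state at $t_0$. Under any common continuation of the signals, the two ideal loops therefore satisfy

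$$|p^+-p^-|+|g^+-g^-|\le2\varepsilon,\qquad t_0\le t\le\tau_0/k.\tag{27}$$

Suppose first that $|\zeta|\ge1/2$. Since the loop equation has Lipschitz constant $O(k)$, the two loop states at $t_0$ differ by $\eta k^{r-1}(2\zeta+O(k))$. In the time variable $kt$, the difference $p^+-p^-$ satisfies a fixed linear equation of order $q$. By Eq. (27), both its solution and its forcing are at most $2\varepsilon$ on an interval of length $\tau_0/2$. Subtracting the forced response leaves a homogeneous solution of size $O(\varepsilon)$, whose initial data must also be $O(\varepsilon)$. Thus $\varepsilon\ge c\eta k^{r-1}$.

Otherwise $|\xi|\ge\delta/2$. Choose $t$, $\omega$ and $y_d(t)$ by Lemma 2, and use the corresponding steering signal as the common continuation. The change in the initial loop state displaces $p^+(t)$ from $p_{t,\omega}$ by at most $C\eta k^{r-1}$. By Eq. (27), $p^-(t)$ lies within $2\varepsilon$ of $p^+(t)$. Since $\nabla f$ is uniformly Lipschitz in $p$, Eqs. (23) and (27) give

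$$ck^{r-1}\le C(\varepsilon+\eta k^{r-1}),$$

with constants independent of $\eta$. Fixing $\eta<c/(2C)$ completes the proof in both cases. ∎
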